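# Linear Worst-Case Reaching Time of Sign Primal-Dual Gradient Dynamics without a Price Velocity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign primal-dual gradient dynamics (Sign PDGD), introduced by Miyaoka, Urata, and Inoue, coordinates buyers who report only "more" or "less." Their bound on the reaching time does not involve the number $N$ of buyers, but it assumes that prices always move slowly. We determine the cost of dropping this assumption for separable quadratic costs and linear constraints, with degree and spectral bounds given by a sufficiently large constant. Let $S$ measure the largest initial residual relative to the gain $\eta$. When $N$ and $S$ exceed absolute constants, the worst-case reaching time is $\Theta(NS)$ and the worst-case overshoot of a single price is $\Theta(\eta NS)$. For fixed $S$ and $\eta$, conventional PDGD settles on the same markets in time $O(\log N)$. The lower bound is an exact solution, on a market with coefficients of both signs, that concentrates a constant fraction of the energy of all buyers in one buyer. We also prove polynomial growth on a binary supply tree for every fixed gain, from arbitrarily small fixed perturbations.

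## I. Introduction

Price adjustment is attractive for sharing resources because it is local. A buyer sees a few prices, and a price responds to a few buyers. One therefore hopes that the time needed to settle depends very little on the size of the market.

For primal-dual gradient dynamics (PDGD), this hope is justified. The works [2], [3] give Lyapunov functions for the projected dynamics, and [4] proves exponential stability for equality constraints and for an augmented treatment of inequalities. On a well-conditioned market, bounded initial errors are removed in time $O(\log N)$.

Miyaoka, Urata, and Inoue [1] model human buyers by replacing each buyer's gradient with its sign. They assume that the marginal payment of every buyer always changes more slowly than that buyer can follow. The state then reaches a sliding surface in a time set by the slowest individual buyer, and converges exponentially afterwards. In their four-buyer simulation, violating the assumption causes only a short delay, and they ask for a weaker condition.

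However, a buyer who lags behind prices also moves other prices. In a large market, these delays can accumulate.

In this paper, we show that they can accumulate as much as an energy estimate allows. For a fixed gain and a sufficiently large fixed bound on the initial residuals, the worst-case reaching time on sparse, well-conditioned markets is $\Theta(N)$. Thus the reaching-time bound of [1] loses a factor of exactly order $N$ when its assumption is removed, and Sign PDGD can be exponentially slower than conventional PDGD. A single price can reach order $N$, although the entire initial error has Euclidean norm $O(\sqrt N)$.

The construction is a wave that passes through geometrically shrinking layers of buyers. Each price rises and returns to zero with zero velocity, so the projection destroys no energy. Near the last layer, part of the energy enters a one-buyer oscillator and cannot leave. A single buyer dissipates energy at a bounded rate, which gives the lower bound.

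Our upper bound adapts the Krasovskii-type functions of [2], [3]. An $\ell_1$ term plays a similar role in the analysis of sign momentum in [5]. Size-dependent limitations are known for linear networks [6], [7], and amplification along supply chains is known as the bullwhip effect [8]. Self-similar solutions built from polynomials appear for wave equations with a sign nonlinearity [9]. These works do not give a lower bound for Sign PDGD, and we know of no earlier one.

## II. Sign PDGD

In this section, we recall the setting of [1] and the two dynamics to be compared.

### A. Problem Setting

A *market* is a problem

$$
\min_x\ \tfrac12(x-\bar x)^\top F(x-\bar x)\quad\text{s.t.}\quad r_j(x)=0\ (j\in\mathcal E),\quad r_j(x)\le0\ (j\in\mathcal I), \tag{1}
$$

where $r(x)=G^\top x+e$ and $F$ is positive diagonal. As in [1], we assume $H:=G^\top F^{-1}G\succ0$. There is then a unique KKT point $(x^*,z^*)$, and there are no more constraints than buyers.

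We call a market *$\kappa$-regular* if the eigenvalues of $F$ and $H$ lie in $[1/\kappa,\kappa]$ and each row and column of $G$ has at most $\kappa$ nonzero entries. The singular values of $G$ then also lie in $[1/\kappa,\kappa]$.

For prices $z$ with $z_j\ge0$ on $\mathcal I$, the *sliding variable* is $s=F(x-\bar x)+Gz$. The *price velocity* $p$ is given by $p_j=r_j$ on $\mathcal E$ and $p_j=[r_j]^+_{z_j}$ on $\mathcal I$. Here $[r]_z^+$ is $0$ if $z=0$ and $r<0$, and is $r$ otherwise. The KKT conditions give

$$
(z-z^*)^\top p\le (z-z^*)^\top r(x)\le(z-z^*)^\top G^\top(x-x^*). \tag{2}
$$

Substituting $x-x^*=F^{-1}(s-G(z-z^*))$ yields

$$
\lambda_{\min}(H)\,\|z-z^*\|\le\|p\|+\|G^\top F^{-1}s\|. \tag{3}
$$

If the price equation $\dot z_j=p_j$ is driven from the same initial value by two inputs $r_j$ and $r_j'$, then

$$
|z_j(t)-z_j'(t)|\le\int_0^t|r_j-r_j'|. \tag{4}
$$

Indeed, $\dot z_j-\dot z_j'\le r_j-r_j'$ whenever $z_j>z_j'$.

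### B. Conventional PDGD

Conventional PDGD is $\dot x=-\eta s$, $\dot z=p$. The following baseline is in the spirit of [4]. We include a proof that covers the projection.

**Lemma 1 (Size-Independent Rate).** *On a $\kappa$-regular market, conventional PDGD converges exponentially in Euclidean norm, with constants depending only on $\kappa$ and $\eta$.*

*Proof.* Put $\xi=x-x^*$, $\zeta=z-z^*$, and $W=\|\xi\|^2/\eta+\|\zeta\|^2$. By (2), $\dot W\le-2\|\xi\|^2/\kappa$. Let $d^2=\int_0^2\|\xi\|^2$.

Let $z^0$ solve the price equation from $z(0)$ with $r$ frozen at $r(x^*)$. By (4), $\|z-z^0\|\le Cd$ on $[0,2]$. By complementary slackness, each component of $z^0-z^*$ keeps its sign and has nonincreasing modulus.

Integrating $G\zeta=-\dot\xi/\eta-F\xi$ by parts against $\chi(t)=6t(1-t)$ gives $\|\int_0^1\chi\zeta\|\le Cd$. Together with the properties of $z^0$, this gives $\|\zeta\|\le Cd$ on $[1,2]$. At some time in $[1,2]$ we also have $\|\xi\|\le d$. Hence $W(2)\le Cd^2\le C'(W(0)-W(2))$, and iteration proves the lemma. ∎

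By (3), coordinatewise bounded $s(0)$ and $p(0)$ give an initial error $O(\sqrt N)$. Conventional PDGD therefore reaches any fixed accuracy in time $O(\log N)$.

### C. Sign PDGD and the Price Velocity Bound

Sign PDGD is

$$
\dot x_i\in-\eta\operatorname{Sgn}(s_i),\qquad \dot z=p, \tag{5}
$$

where $\operatorname{Sgn}(0)=[-1,1]$. Solutions are absolutely continuous and satisfy (5) almost everywhere. With $v=Gz$, Assumption 1 of [1] is

$$
\sup_{t\ge0}|\dot v_i(t)|<\eta F_i\quad\text{for all }i. \tag{6}
$$

Under (6), [1, Lemmas 1 and 2] show that $s=0$ from time $\max_i|s_i(0)|/(\eta F_i-\sup_t|\dot v_i|)$ onward. We do not assume (6).

**Lemma 2 (Well-Posedness).** *The system (5) has a unique global solution from each initial state.*

*Proof.* For a continuous input $u$, the scalar inclusion $\dot x\in-\eta\operatorname{Sgn}(x-u)$ has a global solution by Filippov's existence theorem [10]. Two solutions with the same initial value and inputs $u,u'$ satisfy

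$$
|x(t)-x'(t)|\le\sup_{[0,t]}|u-u'|, \tag{7}
$$

because $x-u>x'-u'$ implies $\dot x\le\dot x'$. A projected price equation is solved by the Skorokhod reflection formula

$$
z_j(t)=\max\Big\{z_j(0)+\int_0^tr_j,\ \max_{t'\le t}\int_{t'}^tr_j\Big\}.
$$

By (4) and (7), the map from price paths to amount paths and back is a contraction on time intervals of a fixed short length. ∎

## III. Theoretical Analysis

In this section, we first prove an upper bound from an energy inequality. We then attain it in three steps, which construct a wave profile, a market carrying the wave, and a trap for its energy.

### A. Setting and Notation

An initial state has *size at most $S$* if

$$
\|s(0)\|_\infty\le\eta S,\qquad\|p(0)\|_\infty\le\eta\sqrt S.
$$

The *reaching time* and the *price overshoot* are

$$
T^{\mathrm R}=\inf\{t: s\equiv0\text{ on }[t,\infty)\},\qquad Z=\sup_t\|z(t)-z^*\|_\infty.
$$

If (6) holds with $\eta F_i/2$ on its right side, the result of [1] gives $T^{\mathrm R}\le2\kappa S$.

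We write $u_+=\max(u,0)$. For $\alpha>0$ and $t\ge0$, the tent function is

$$
\Lambda_\alpha(t)=t-2(t-\alpha)_++(t-2\alpha)_+.
$$

### B. Upper Bound

**Lemma 3 (Energy Inequality).** *Let $V=\eta\|s\|_1+\frac12\|p\|^2$. Along (5), for $t_1<t_2$,*

$$
V(t_2)\le V(t_1)-\int_{t_1}^{t_2}\dot x^\top F\dot x,
$$

*with equality if there are no inequality constraints.*

*Proof.* We have $\dot s_i=0$ at almost every time at which $s_i=0$. Hence, almost everywhere,

$$
\tfrac{d}{dt}\eta\|s\|_1=-\dot x^\top\dot s=-\dot x^\top F\dot x-\dot r^\top p.
$$

It remains to show $\frac12p_j(t_2)^2-\frac12p_j(t_1)^2\le\int p_j\dot r_j$. This is an equality for $j\in\mathcal E$.

For $j\in\mathcal I$, write $p_j=(r_j)_++r_j\mathbf 1_O$, where $O=\{t\in[t_1,t_2]:z_j>0,\ r_j<0\}$. The first term again gives an equality. On a component of $O$ with ends $\alpha<\beta$, the price decreases, so $z_j(\alpha)>0$. Thus either $r_j(\alpha)=0$ or $\alpha=t_1\in O$. Summing $\int_\alpha^\beta r_j\dot r_j=\frac12r_j(\beta)^2-\frac12r_j(\alpha)^2$ over the components proves the claim. ∎

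**Lemma 4 (Reaching Time and Overshoot).** *On a $\kappa$-regular market,*

$$
T^{\mathrm R}\le6\kappa^5V(0)/\eta^2,\qquad Z\le\kappa\sqrt{2V(0)}+\kappa^3V(0)/\eta.
$$

*Proof.* When $s\ne0$, we have $\dot x^\top F\dot x\ge\eta^2/\kappa$. At almost every time with $s=0$, we have $F\dot x=-Gp$, so $\dot x^\top F\dot x=p^\top Hp\ge2V/\kappa$. Thus $V$ falls at rate at least $\eta^2/(4\kappa^5)$ until $V\le\eta^2/(8\kappa^4)$.

From then on, $|\dot v_i|\le\kappa\sqrt{2V}\le\eta F_i/2$. Each nonzero $|s_i|$ is at most $V(0)/\eta$ and falls at rate at least $\eta/(2\kappa)$. Adding the two durations gives the first bound. The second follows from (3) and Lemma 3. ∎

### C. The Wave Profile

For an integer $n\ge3$, put

$$
a=\tfrac9{10},\qquad b=a^{1/n},\qquad\rho=1/b,\qquad L=\rho^{7n}>2,\qquad q=\frac4{\rho-1},
$$

$$
A_1=\frac b{(b-a)(1-a)},\qquad A_2=\frac a{(b-a)(1-b)},\qquad A_3=\frac{ab}{(1-a)(1-b)}.
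$$

Then $b>0.96$ and $A_1\ge100$. Comparing coefficients gives

$$
\tau^2-A_1(\tau-a)^2+A_2(\tau-b)^2=A_3(\tau-1)^2. \tag{8}
$$

The price profile is

$$
\phi(\tau)=\tau^2-A_1(\tau-a)_+^2+A_2(\tau-b)_+^2-A_3(\tau-1)_+^2.
$$

It equals $\tau^2$ on $[0,a]$, is concave on $[a,b]$, equals $A_3(1-\tau)^2$ on $[b,1]$, and vanishes on $[1,\infty)$. In particular, $0\le\phi(\tau)\le\tau^2$ and $A_2\phi(b)=A_1a^2$.

For $\omega\in[11/2,6]$, define five weights, whose sum is $2$:

| $\ell$ | $-n$ | $-1$ | $0$ | $1$ | $7n$ |
|---|---|---|---|---|---|
| $\rho^\ell$ | $a$ | $b$ | $1$ | $\rho$ | $L$ |
| $w_\ell$ | $A_1$ | $-A_2$ | $A_3+q+\omega+1$ | $-q$ | $-\omega$ |

Set

$$
R(\tau)=\sum_\ell w_\ell\Lambda_{\rho^\ell}(\tau),\qquad Y(\tau)=\sum_\ell w_\ell\,\phi(\rho^\ell\tau).
$$

The function $R$ will be the excess demand created by tent-shaped amounts, and $Y$ will be a buyer's marginal payment. The next lemma says that the tents generate the prices $\phi$, and that these prices make each buyer turn at the top of its tent.

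**Lemma 5 (Consistent Profile).** *There are $n$, $\omega$, and $c>0$ such that:*

1. *$R=\phi'$ on $[0,1]$, and $R\le0$ on $[0.95,\infty)$.*
2. *$Y(\tau)\le-c\tau^2(1-\tau)$ on $[0,1]$, and $Y(\tau)\ge c(\tau-1)$ on $[1,\rho]$.*
3. *$\sum_\ell w_\ell\rho^\ell\zeta^\ell\ne0$ for every complex $\zeta$ with $|\zeta|=1$.*

*Proof.* Put $h=1-b$. As $n\to\infty$, we have $A_1\to100$, $hA_2\to9$, $hA_3\to9$, and $hq\to4$. All limits below are uniform in $\omega$.

*Part 1.* On $[0,1]$,

$$
R=2\tau-2A_1(\tau-a)_++2A_2(\tau-b)_+=\phi'.
$$

This is at most $-8$ on $[0.95,b]$ and is nonpositive on $[b,1]$. On $[1,2a]$,

$$
R=-2(q+\omega+1)(\tau-1)+2q(\tau-\rho)_+\le0.
$$

On $[2b,2]$,

$$
R=(A_3+\omega+1)(2-\tau)-8-\omega\tau\le R(2b),
$$

and $R(2b)\to10-2\omega\le-1$. On $[2a,2b]$, $R$ is linear, so it is nonpositive there for large $n$. On $[2,\infty)$, only tents with negative weights remain.

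*Part 2.* First let $\tau\le b^2$. Drop the term $-\omega\phi(L\tau)$, and use $\omega\le6$ and $A_3=A_2+1-A_1$. This gives

$$
Y(\tau)\le A_1a^2\tau^2+A_2[\phi(\tau)-\phi(b\tau)]-q[\phi(\rho\tau)-\phi(\tau)]+(8-A_1)\phi(\tau).
$$

All arguments lie in $[0,b]$, where $\phi=\tau^2-A_1(\tau-a)_+^2$. Put $\phi_0=\tau^2-100(\tau-a)_+^2$. Up to a uniform error $o(1)\tau^2$, the right side equals

$$
81\tau^2+5\tau\phi_0'-92\phi_0=-\tau^2-(\tau-a)_+[1000\tau-9200(\tau-a)]\le-\tau^2.
$$

The remaining interval $[b^2,\rho]$ is covered by $\tau=1+hu$ with $u\in[-2,3/2]$. By (8), $\phi(\tau)=A_3(1-\tau)_+^2-A_2(b-\tau)_+^2$ for $\tau\ge a$. Hence $\phi(1+hu)/h\to9\psi(u)$ in $C^1$ on compact sets, where $\psi(u)=(-u)_+^2-(-1-u)_+^2$. Consequently, $Y(1+hu)$ converges in $C^1$ to

$$
81-81\psi(u-1)+117\psi(u)-36\psi(u+1)=
\begin{cases}
-9-36(u+2)^2,&-2\le u\le-1,\\
u(162+117u),&-1\le u\le0,\\
81u(2-u),&0\le u\le1,\\
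81,&1\le u\le3/2.
\end{cases}
$$

This limit divided by $u$ is at least $9/2$. Moreover, $Y(1)=A_1a^2-A_2\phi(b)=0$ exactly. The $C^1$ convergence therefore gives $Y(1+hu)/u\ge4$ for large $n$. Fix $n$ so that Parts 1 and 2 hold for every $\omega\in[11/2,6]$.

*Part 3.* The sum vanishes at a point of the unit circle exactly when $\omega=M(\zeta)$, where

$$
M(\zeta)=\frac{A_1a\zeta^{-n}-A_2b\zeta^{-1}+A_3+q+1-q\rho\zeta}{L\zeta^{7n}-1}.
$$

A real value on the circle requires $M(\zeta)=M(1/\zeta)$. This is not an identity, since $M$ has a pole at $0$ and vanishes at infinity. Thus only finitely many values of $\omega$ are excluded. ∎

We fix these $n$ and $\omega$.

We also need a profile that loses energy. For small $\delta\ge0$, obtain $w^\delta$ from $w$ by adding $\delta A_2$ to $w_{-1}$ and subtracting it from $w_0$. The excess demand becomes $R^\delta=R+\delta A_2(\Lambda_b-\Lambda_1)$. It equals $R$ on $[0,b]$ and is nonpositive afterwards. The projected price equation with input $R^\delta$ and initial value zero therefore has the solution

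$$
\phi^\delta(\tau)=\big(\phi(\tau)-\delta A_2(\tau-b)_+^2\big)_+. \tag{9}
$$

The difference $\phi^\delta-\phi$ is supported in $[b,1]$. Its Lipschitz constant tends to zero with $\delta$, because the time at which $\phi^\delta$ returns to zero tends to $1$ and $\phi'(1)=0$.

### D. The Market

Until the proof of Theorem 1, we take $\eta=1$ and start the clock at $t=1$. We choose constants in the following order: $\delta\in(0,1/2]$ small, an integer $m>n$ large, and then $\varepsilon,f_0\in(0,1]$ small. The free parameters are $f\in(0,f_0]$ and a sufficiently large integer $J$. No constant below depends on $f$ or $J$. Put

$$
T=\rho^J,\qquad K=J+m,\qquad\gamma=\varepsilon/200,\qquad\delta_j=\delta\,\mathbf 1_{\{j>J\}}.
$$

**Cells.** Level $k$ should contain about $\rho^{2(J-k)}$ buyers. To arrange this, consider $\mathbb Z\times[0,1)$, with $\rho^{2(J-k)}$ times Lebesgue measure on level $k$. Let $\mathcal D_j$ partition $[0,1)$ into $2^{\lfloor2(J-j)_+\log_2\rho\rfloor}$ equal intervals. These partitions are nested.

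- The *price cells* are $\{j\}\times I$ for $1\le j<K$ and $I\in\mathcal D_j$, together with one top cell consisting of all levels $j\ge K$.
- The *buyer cells* are $\{k\}\times I$ for $1-n\le k<K+7n$ and $I\in\mathcal D_{k-7n}$, together with one top cell consisting of all levels $k\ge K+7n$.

The measures of all cells lie between two positive constants, and there are $\Theta(T^2)$ buyer cells. Define an operator and its adjoint, both acting pointwise in the second coordinate, by

$$
(\mathcal Wx)_j=\sum_\ell w_\ell^{\delta_j}x_{j+\ell},\qquad(\mathcal W^*P)_k=\sum_\ell\rho^{2\ell}w_\ell^{\delta_{k-\ell}}P_{k-\ell}.
$$

If $P$ is a step function on the price cells, extended by zero, then $\mathcal W^*P$ is a step function on the buyer cells.

**The core.** The core market has one buyer for each buyer cell, and we regard its amounts as a step function $x$. Its cost is $\frac f2\int x^2$. For each price cell $Q$, it has the constraint

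$$
\sqrt{\theta_Q/|Q|}\int_Q\mathcal Wx\le0.
$$

Here $\theta_Q=\theta_j>0$ depends only on the level and is specified in (12). Put $P=\sqrt{\theta_Q/|Q|}\,z_Q$ on $Q$. The core dynamics are then described by

$$
s_B=|B|\,(fx+\mathcal W^*P)\big|_B,\qquad\dot P_Q=\theta_Q\Big[\frac1{|Q|}\int_Q\mathcal Wx\Big]^+_{P_Q}. \tag{10}
$$

**The valve and the trap.** Price level $J$ is a single cell of measure one. Let $D(x)$ be the integral of $\mathcal Wx$ over it. Add two buyers with cost $\frac f2(y_1^2+y_2^2)$, and the constraints

$$
\varepsilon(D(x)-T)-\gamma(y_1+y_2)\le0,\qquad\gamma y_1=0. \tag{11}
$$

We call these the *valve* and the *trap*, and denote their prices by $\nu$ and $\lambda$. Their only effect on the core is to replace $P_J$ by $P_J+\varepsilon\nu$ in the formula for $s_B$. The buyer $y_2$ ensures that $G$ has full column rank. The KKT point of the whole market is zero.

The added variables depend on the core only through $D$. We can therefore analyze them before choosing $\theta$.

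**Lemma 6 (Charging the Trap).** *Start $(y_1,y_2,\nu,\lambda)$ at zero. Suppose $D=TR(t/T)$ for $t\le T$ and $D\le T/2$ afterwards. For large $T$, the trajectory does not depend on the input after time $T$, and:*

1. *$\nu(t)=\varepsilon T^2\hat\nu(t/T)$, where $\hat\nu\ge0$ is supported in $[1/2,0.96]$ and has a Lipschitz constant bounded in terms of $n$ alone.*
2. *$U=|fy_1+\gamma\lambda|+\frac12\gamma^2y_1^2$ satisfies $U(T)\ge\gamma^2T^2/200$, and $\dot U\ge-f$ for $t\ge T$.*

*Proof.* In the time variable $\tau=t/T$,

$$
\hat\nu'=\Big[R-1-\frac{y_1+y_2}{200T}\Big]^+_{\hat\nu}\qquad(\tau\le1).
$$

Nothing moves before $T/2$. On $[T/2,T]$, the speed limit gives $|y_i|\le T/2$ and $|\lambda|\le\gamma T^2/8$. This proves the Lipschitz bound up to time $T$.

By (4), on $[1/2,b]$ the function $\hat\nu$ is within $1/400$ of

$$
\big((\tau-\tfrac12)^2-A_1(\tau-a)_+^2\big)_+.
$$

Hence $\hat\nu\ge1/200$ on $[0.6,0.9]$ and $\hat\nu(0.95)\le1/400$. Since $R\le-8$ on $[0.95,b]$ and $R\le0$ afterwards, $\hat\nu=0$ on $[0.96,1]$.

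On $[0.6T,0.9T]$, the sliding variable of $y_1$ satisfies

$$
fy_1+\gamma\lambda-\gamma\nu\le T+\gamma^2T^2/8-\gamma^2T^2<0.
$$

Thus $y_1(T)\ge0.3T-0.2T=0.1T$. For large $T$, we obtain $\gamma^2T^2/200\le U(T)\le\gamma^2T^2/2$.

Continue the solution after time $T$ with $\nu=0$. Lemma 3, applied to $(y_1,\lambda)$, gives $\dot U=-f\dot y_1^2\in[-f,0]$, so $|y_1|\le T$. Also $|y_2|$ is nonincreasing. The valve residual is therefore at most $\varepsilon(-T/2+T/100)<0$, which justifies the continuation. ∎

**The row scaling.** We choose $\theta$ so that buyers turn at exactly the prescribed times. Set $\theta_j=1$ for $j<n$. For $0\le k\le K-n$, set

$$
\theta_{k+n}=(1-\delta_{k+1})\theta_{k+1}-\frac{f\rho^{-k}}{A_1a^2}-\mathbf 1_{\{k+n=J\}}\frac{\varepsilon^2\hat\nu(a)}{a^2}. \tag{12}
$$

Set $\theta_j=\theta_K$ for $j>K$. Without the last two terms of (12), the solution would be

$$
\bar\theta_j=(1-\delta)^{\lfloor(\min(j,K)-J-1)_+/(n-1)\rfloor}\ge(1-\delta)^m.
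$$

Since $\sum_{k\ge0}\rho^{-k}<\infty$, induction gives $0\le\bar\theta_j-\theta_j\le C(f+\varepsilon^2)$, with $C$ depending only on $n$. We choose $\varepsilon$ and $f_0$ so small that, for all $j$,

$$
(1-\delta)\bar\theta_j\le\theta_j\le\bar\theta_j,\qquad \max(f,\varepsilon^2)\le\delta\theta_j. \tag{13}
$$

**Lemma 7 (Regularity).** *For sufficiently small $\delta$, the market with $F$ replaced by $F/f$ is $\kappa_0$-regular for a constant $\kappa_0$.*

*Proof.* The diagonal entries of $F/f$ are cell measures or ones. The operator $\mathcal W$ connects levels at bounded distance, whose nested partitions have comparable sizes. Each top cell is connected to a bounded number of cells. Hence the degrees are bounded.

In the coordinates $\rho^{-j}P_j$, the operator $\mathcal W^*$ is convolution with $(\rho^\ell w_\ell)_\ell$ plus an operator of norm $O(\delta)$. Lemma 5(3) and Parseval's identity give

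$$
c\|P\|_{L^2}\le\|\mathcal W^*P\|_{L^2}\le C\|P\|_{L^2}.
$$

The cell measures and the $\theta_j$ are bounded above and below. The core constraint matrix $G_0$ therefore has singular values between positive constants.

Let $\mathbf e_J$ be the unit vector of price cell $J$. The full matrix acts by

$$
(z,\nu,\lambda)\mapsto\big(G_0(z+\varepsilon\theta_J^{-1/2}\nu\,\mathbf e_J),\ \gamma(\lambda-\nu),\ -\gamma\nu\big).
$$

This map is bounded, and its output controls $\nu$, then $\lambda$, then $z$, with bounded constants. ∎

### E. The Cascade

**Lemma 8 (Exact Wave).** *For sufficiently small $\delta$, the functions*

$$
x_k(t)=\Lambda_{\rho^k}(t),\qquad P_j(t)=\theta_j\rho^{2j}\phi^{\delta_j}(t/\rho^j), \tag{14}
$$

*together with the trajectory of Lemma 6, solve Sign PDGD for $1\le t\le t_*:=\rho^{K-n}$.*

*Proof.* On this time interval, (14) gives $P_j=0$ for $j\le0$. On the top cells it gives $P_j=\theta_Kt^2$ and $x_k=t$. It thus defines a state of the finite market.

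We have $(\mathcal Wx)_j=\rho^jR^{\delta_j}(t/\rho^j)$, so the price equations (10) hold by (9). In particular, $D=TR(t/T)$, which is an admissible input for Lemma 6.

It remains to check the core buyers. Fix a level $k$, and put $\tau=t/\rho^k$ and

$$
\pi_j=\theta_j\phi^{\delta_j}+\mathbf 1_{\{j=J\}}\varepsilon^2\hat\nu.
$$

The sliding variable at level $k$ is a positive multiple of

$$
\sigma(\tau)=\frac1{\theta_k}\Big(f\rho^{-k}\Lambda_1(\tau)+\sum_\ell w_\ell^{\delta_{k-\ell}}\pi_{k-\ell}(\rho^\ell\tau)\Big).
$$

We must show that $\sigma\le0$ for $\tau<1$, that $\sigma\ge0$ for $1<\tau<2$, and that $\sigma=0$ for $\tau\ge2$.

Every $\pi_j$ vanishes on $[1,\infty)$. For $\tau\ge\rho$, only the tent and the term $\ell=-n$ remain. Both are nonnegative, and both vanish for $\tau\ge2$. Since $\tau\ge\rho^{-k}$, this settles all $k<0$.

Now let $k\ge0$ and $\rho^{-k}\le\tau\le\rho$. By (13), $\theta_{k-\ell}/\theta_k=1+O(\delta)$ for each of the five indices $\ell$. Also $f\rho^{-k}\Lambda_1(\tau)/\theta_k\le\delta\tau^2$. The properties of $\phi^\delta-\phi$ and $\hat\nu$ then show that $E=\sigma-Y$ satisfies

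$$
|E(\tau)|\le o(1)\,\tau^2,\qquad\operatorname{Lip}(E)=o(1)\qquad(\delta\to0). \tag{15}
$$

These estimates are uniform in $k$ and in all parameters satisfying (13).

If $k\le K-n$, the recursion (12) says exactly that $\sigma(1)=0$. Here we use $A_2\phi(b)=A_1a^2$ and $\hat\nu(b)=0$. Thus $E(1)=0$, and

$$
|E(\tau)|\le o(1)\min(\tau^2,|1-\tau|).
$$

On $[0,1]$, this minimum is at most $4\tau^2(1-\tau)$. Lemma 5(2) now gives the required signs on both sides of $\tau=1$.

If $k>K-n$, then $t\le t_*$ implies $\tau\le b$. The first estimate in (15) and Lemma 5(2) give $\sigma<0$. ∎

The levels above $J$ use the lossy profile. Their purpose is to leave the core too little energy to reopen the valve.

**Lemma 9 (The Valve Stays Closed).** *For sufficiently large $m$, the solution of Lemma 8 satisfies $D(x(t))\le T/2$ for all $t\ge T$.*

*Proof.* On $[T,t_*]$, we have $D\le0$. At time $t_*$, the prices and price velocities on levels $j\le K-n$ vanish. The amounts on levels $k\le K-8n$ also vanish, because $L>2$.

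The remaining levels have total measure at most $CT^2/t_*^2$. On them, $0\le x_k\le t_*$ and $0\le P_j\le\theta_jt_*^2$. Also $p_Q^2\le\theta_Q\int_Q(\mathcal Wx)^2$. Using (13), the energy of the core satisfies

$$
V_{\mathrm{core}}(t_*)=\int|fx+\mathcal W^*P|+\frac12\sum_Qp_Q^2\le CT^2\bar\theta_{K-n},
$$

where $C$ depends only on $n$. Since $\bar\theta_{K-n}\to0$ as $m\to\infty$, we can choose $m$ so that this is at most $T^2/16$.

After $t_*$, let the core evolve on its own. Lemma 3 gives

$$
\tfrac12\theta_JD(x)_+^2\le V_{\mathrm{core}}\le T^2/16.
$$

Since $\theta_J\ge1/2$, we have $D\le T/2$ forever. By Lemma 6, this input keeps $\nu=0$. The two parts therefore form a solution of the whole market, and by Lemma 2 it is the only one. ∎

Combining these lemmas gives the main result.

**Theorem 1 (Worst Case of Sign PDGD).** *There are absolute constants $\kappa_0,S_0,N_0,c>0$ with the following property. For all $\kappa\ge\kappa_0$, $S\ge S_0$, $N\ge N_0$, and $\eta>0$,*

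$$
cNS\le\sup T^{\mathrm R}\le C_\kappa NS,\qquad c\,\eta NS\le\sup Z\le C_\kappa\,\eta NS,
$$

*where $C_\kappa$ depends only on $\kappa$. The suprema are over $\kappa$-regular markets with at most $N$ buyers and initial states of size at most $S$.*

*One instance attains both lower bounds. Its state is at distance at least $c\eta\sqrt{NS}$ from the optimum at some time $t\ge cNS$.*

*Proof.* An initial state of size at most $S$ has $V(0)\le\frac32\eta^2NS$. Lemma 4 gives the upper bounds whenever $NS\ge1$.

For the lower bounds, take the largest $J$ for which the constructed market has at most $N$ buyers. Then $T^2\ge cN$. At $t=1$, (14) gives $0\le x_k,P_j\le1$, and the valve is closed. By Lemma 7, all components of $s$ and $p$ are then bounded by a constant.

At time $aT$, the price of cell $J$ is $\sqrt{\theta_J}\,a^2T^2\ge cN$.

At time $t_1=T+\gamma^2T^2/(400f)$, Lemmas 6 and 9 give $U(t_1)\ge\gamma^2T^2/400$. Hence $|y_1(t_1)|+|\lambda(t_1)|\ge cT$. If $s$ vanished from $t_1$ onward, then $fy_1+\gamma\lambda=0$ and $f\dot y_1=-\gamma^2y_1$. This would force $|y_1|\le f/\gamma^2$ and $U(t_1)\le1/(2\gamma^2)$, a contradiction for large $T$.

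Finally, rescale by

$$
\tilde x(t)=\frac\eta f\,x(1+ft),\qquad\tilde z(t)=\frac\eta{f^2}\,z(1+ft),\qquad\tilde F=\frac Ff,\qquad\tilde e=\frac\eta f\,e.
$$

These functions solve (5) with gain $\eta$ on a $\kappa_0$-regular market, with $\tilde s=\eta s/f^2$ and $\tilde p=\eta p/f$. The initial size is at most $C_0/f^2$ for a constant $C_0\ge1$. The reaching time is at least $(t_1-1)/f\ge cN/f^2$, the error at that time is at least $c\eta T/f$, and the overshoot is at least $c\eta N/f^2$. Taking $f=\sqrt{C_0/S}$ and $S_0=C_0/f_0^2$ completes the proof. ∎

**Remark 1.** The extremal market is tuned to $N$, $S$, and $\eta$, and its constants are large. Its constraint coefficients have both signs, so participants supply some resources and consume others. Its core constraints are active with zero multipliers at the optimum. We do not claim that the linear growth survives perturbation of this instance.

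## IV. A Toy Supply Chain

In this section, we show that polynomial growth needs neither tuning nor inequality constraints. It also occurs from initial states of arbitrarily small fixed size on the sliding surface.

### A. Problem Setting

Place one buyer at each node of a complete binary tree, with leaves at level $0$ and the root at level $K$. Thus $N=2^{K+1}-1$. Let $\bar x=0$ and $F_i=1$, except that $F_i=3$ at the root. Each internal node $i$ supplies its children $i'$ and $i''$ through the constraint

$$
2x_{i'}+2x_{i''}-3x_i=0.
$$

By the triangle inequality, the singular values of $G$ lie in $[3-2\sqrt2,\,3+2\sqrt2]$. These markets are therefore $\kappa$-regular with $\kappa$ independent of $K$.

Start with $s=0$ and all prices equal to $\eta\beta$, where $0<\beta\le1$. This state has size at most $121\beta^2$.

### B. Results

**Theorem 2 (Polynomial Growth at Every Fixed Gain).** *For each $\beta\in(0,1]$, there is $c_\beta>0$ such that, for all $\eta>0$ and all $K$ sufficiently large in terms of $\beta$,*

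$$
T^{\mathrm R}\ge c_\beta N^{0.32},\qquad Z\ge c_\beta\,\eta N^{0.64}.
$$

*Proof.* Dividing the state by $\eta$ reduces to $\eta=1$. By uniqueness, the state depends only on the level. With the convention $z_{K+1}=z_K$, for $1\le k\le K$ we have

$$
\dot z_k=4x_{k-1}-3x_k,\qquad s_k/F_k=x_k+2z_{k+1}-3z_k.
$$

Start the clock at $t_0=1+\ln\beta$. If the leaves are ignored, the dynamics have the level-independent solution $(x_k,z_k)=(X,\Pi)$, where

$$
X=\Pi=e^{t-1}\quad(t\le1),\qquad X=t,\quad\Pi=\tfrac12(t^2+1)\quad(t\ge1).
$$

Let $d_k(t)$ be the maximum of $|z_j-\Pi|$ over $j\ge k$ and times up to $t$. By (7), $|x_k-X|\le5d_k$ for $k\ge1$. Hence $d_k(t)\le35\int_{t_0}^td_{k-1}$ for $k\ge2$.

At $\bar t=10^4$, the speed limit bounds $d_1(\bar t)$ independently of $K$. Iterating the integral inequality shows that $d_k(\bar t)$ decays factorially in $k$. Thus there is $k_0=k_0(\beta)$ such that

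$$
|x_k(\bar t)-\bar t|\le1,\qquad|z_k(\bar t)-\bar t^2/2|\le1\qquad(k\ge k_0).
$$

Put $t_k=\bar t\,(5/4)^{k-k_0}$. We show by induction that all levels $j\ge k$ rise at unit speed on $[\bar t,t_k]$. The case $k=k_0$ is trivial. Suppose the claim holds for $k-1$. The speed limit gives

$$
t-1-2(t-t_{k-1})_+\le x_{k-1}(t)\le t+1.
$$

For $t\le t_k$, we have $(t-t_{k-1})_+\le t/5$. As long as the levels $j\ge k$ keep rising, integration therefore gives

$$
\frac{t^2}2-\frac{4t^2}{25}-7t\le z_j\le\frac{t^2}2+7t\qquad(j\ge k).
$$

It follows that $s_j/F_j\le-t^2/50+36t+1<0$. So none of these levels can stop rising before $t_k$, which completes the induction.

At time $t_K$, the root has $s_K<0$ and $z_K\ge t_K^2/4$. Since $\log_2(5/4)>0.32$, the theorem follows. ∎

**Remark 2.** The work [1] suggests enforcing (6) with a speed filter. Coordinatewise clipping does this, but it does not restore logarithmic settling time.

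On the same tree, clip each $\dot z_k$ to $[-u,u]$ with $5u<\eta$. Start at time $25$ with $s=0$ and all prices equal to $25u$. The state stays on the sliding surface, where $r_k=12z_{k-1}-17z_k+6z_{k+1}$ for $k\ge2$. By induction, $z_j=ut$ for all $j\ge k$ until $t_k=25(25/24)^{k-1}$. Indeed, the bound $z_{k-1}\ge ut-2u(t-t_{k-1})_+$ gives $r_k\ge ut/25\ge u$ until that time, so these prices stay saturated. The root price thus moves away from its optimum for a time $\Omega(N^{0.058})$.

## V. Conclusion

We determined the order of the worst-case reaching time and price overshoot of Sign PDGD without the price velocity bound. On sparse, well-conditioned markets with a sufficiently large regularity constant, and for an initial size bound above a constant, both grow linearly with the number of buyers. Any weaker condition that retains a size-independent reaching time must exclude these cascades.

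Two questions remain open here. First, for $S<S_0$, Theorem 2 gives polynomial lower bounds that do not match the upper bounds of Lemma 4. Second, our examples contain participants who both supply and consume, so they do not settle the worst case for markets with only nonnegative capacity constraints.
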